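\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PML}{\ensuremath{\mathsf{PML}}}
\newcommand{\FOL}{\ensuremath{\mathsf{FOL}}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\bis}{\rightleftharpoons}
\newcommand{\arc}{\rightsquigarrow}
\newcommand{\some}{\langle * \rangle}

\title{The Characterization of Poison Modal Logic\\ Fails on Finite Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grossi and Rey proved that poison modal logic (\PML) is the fragment of first-order logic that is invariant for p-bisimulation. We show that this theorem fails on finite models, and we measure by how much. Every first-order sentence about graphs can be encoded as a bounded first-order formula that is invariant for p-bisimulation on finite models. If the sentence separates two finite graphs of the same order then, for all large $n$, a \PML{} formula needs at least $n-3$ nested poison modalities to express the encoded property on frames with $n$ states. The bound holds already on strongly connected frames, where $n$ nested poison modalities suffice for every invariant property. The construction also shows that over arbitrary models no computable function bounds the nesting needed in the characterization, that graph isomorphism reduces to p-bisimilarity, and that \PML{} is contained in no finite-variable fragment of first-order logic, even with counting.
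\end{abstract}

\section{Introduction}

An argumentation framework \cite{dung} is a directed graph of arguments and attacks. When it is finite, the existence of a non-empty admissible set of arguments is decided by the Poison Game \cite{duchet}, in which one player marks the nodes he visits and the other must avoid them. Grossi and Rey \cite{gr} turned this game into a logic, \PML, by adding to the modal language an operator that moves to a successor and poisons it. They also defined a matching equivalence, p-bisimulation, and proposed it as a notion of similarity for argumentation frameworks. Their central model-theoretic result says that a formula of first-order logic (\FOL) is invariant for p-bisimulation if and only if it is equivalent to a \PML{} formula \cite[Th.~5]{gr}.

That result is proved by compactness, whereas the game that motivates it is played on finite graphs. Two improvements would therefore be desirable: a version for finite models, and a bound on the \PML{} formula in terms of the first-order one. Both are available for basic modal logic \cite{rosen,otto}. We show that neither is available for \PML.

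\paragraph{Contribution}
We code arbitrary finite graphs as frames in which almost every edge is present. A formula cannot read the coded graph unless it poisons all but three states (Theorem \ref{thm:blind}). Nevertheless p-bisimulation preserves the first-order theory of that graph, up to a quantifier rank fixed by the coding (Theorem \ref{thm:transfer}). Hence \emph{every} first-order sentence that separates two finite graphs of the same order yields a counterexample to the finite version of the characterization. The resulting lower bound on poison depth is within $3$ of the largest possible on strongly connected frames (Theorem \ref{thm:main}). A separate example shows that on undirected graphs of diameter at most two the characterization fails already for the existence of a $4$-clique (Proposition \ref{prop:clique}). Over arbitrary models, the poison depth that the characterization requires has no computable bound (Theorem \ref{thm:noncomp}). Finally, we derive that p-bisimilarity is at least as hard as graph isomorphism, and we answer in the negative the question of \cite{gr} whether \PML{} embeds in a finite-variable logic.

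\paragraph{Related work}
Van Benthem's theorem \cite{vb} was transferred to finite models by Rosen \cite{rosen}; see also \cite{otto}. The closest negative result is that the characterization of the bounded fragment by generated submodels fails in the finite \cite{bogaerts,vbtcy}. Our counterexamples have a different cause: they are themselves bounded formulas, and the frames that witness the failure have diameter two. \PML{} is a fragment of memory logic \cite{areces}. Its expressive power, model checking and undecidability are studied in \cite{zma}. Two ingredients of our proof have precedents. Areces et al.\ \cite{areces} used almost complete infinite frames, on which one memory set carries little information, to separate memory logic from hybrid logic. Recovering a graph from the set of its vertex-deleted subgraphs is the theme of set reconstruction \cite{harary,manvel}, and deletion of states is treated as a modality in \cite{vbmz}. We use no result or conjecture on reconstruction.

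\paragraph{Outline}
Section \ref{sec:prelim} recalls \PML{} and proves the upper bound. Section \ref{sec:codes} introduces the coding and shows what formulas miss. Section \ref{sec:preserve} shows what p-bisimulation preserves. Section \ref{sec:failure} combines the two, and Section \ref{sec:concl} draws further consequences.

\section{Preliminaries}\label{sec:prelim}

We first fix notation, and then bound the number of poisonings that can be of use on a finite strongly connected frame.

\subsection{\PML{} and Poison Bisimulation}

Formulas of \PML{} are built from propositional atoms and the poison atom $\p$ with $\neg$, $\wedge$, $\lozenge$ and $\blacklozenge$. Ordinary atoms play no role here. They are false everywhere in our examples, our first-order formulas do not mention them, and a p-bisimulation remains one when they are forgotten. We thus write a pointed model as a \emph{position} $(G,S,w)$, where $G=(W,R)$ is a frame, $S\subseteq W$ is the set of poisoned states and $w\in W$. The non-Boolean clauses are:
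\begin{align*}
(G,S,w)\models\p &\iff w\in S,\\
(G,S,w)\models\lozenge\varphi &\iff (G,S,v)\models\varphi\text{ for some $v$ with }wRv,\\
(G,S,w)\models\blacklozenge\varphi &\iff (G,S\cup\{v\},v)\models\varphi\text{ for some $v$ with }wRv.
\end{align*}

\begin{definition}[p-bisimulation \cite{gr}]
A relation $Z$ between positions\footnote{In \cite{gr} the relation is introduced on states, but the clauses for $\blacklozenge$ and the proofs use it on pointed models. We follow the latter reading.} is a p-bisimulation if $(G,S,w)\,Z\,(G',S',w')$ implies:
\begin{description}
\item[Atom:] $w\in S$ iff $w'\in S'$.
\item[Zig$_\lozenge$:] If $wRv$, there is $v'$ with $w'R'v'$ and $(G,S,v)\,Z\,(G',S',v')$.
\item[Zig$_\blacklozenge$:] If $wRv$, there is $v'$ with $w'R'v'$ and $(G,S\cup\{v\},v)\,Z\,(G',S'\cup\{v'\},v')$.
\item[Zag$_\lozenge$, Zag$_\blacklozenge$:] The same, with the two sides exchanged.
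\end{description}
We write $\bis$ for p-bisimilarity.
\end{definition}

P-bisimilar positions satisfy the same formulas \cite[Th.~3]{gr}. First-order formulas may use $R$, equality and a predicate for $S$. They are \emph{bounded} if every quantifier has the form $\exists y(xRy\wedge\ldots)$ or $\forall y(xRy\to\ldots)$ with $x$ and $y$ distinct variables. A frame is \emph{strongly connected} if there is a non-empty path from every state to every state. A \emph{graph} is a non-empty simple undirected graph, and its \emph{order} is its number of vertices.

\subsection{Poison Depth}

The \emph{poison depth} of a formula is the maximal nesting of $\blacklozenge$ in it. Occurrences of $\lozenge$ are not counted. We write $\equiv_d$ for agreement on all formulas of poison depth at most $d$.

When finitely many finite strongly connected frames are under discussion, $\some\varphi$ abbreviates $\bigvee_{i\le N}\lozenge^i\varphi$, where $N$ bounds their sizes. It says that $\varphi$ holds at some state.

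\begin{lemma}\label{lem:upper}
Let $G,G'$ be finite and strongly connected, and let $u=|W\setminus S|$. If $(G,S,w)\equiv_u(G',S',w')$, then $|W'\setminus S'|=u$ and $(G,S,w)\bis(G',S',w')$.
\end{lemma}
\begin{proof}
Put $\varepsilon_0=\neg\some\neg\p$ and $\varepsilon_{j+1}=\some\blacklozenge\varepsilon_j$. The formula $\varepsilon_j$ has poison depth $j$ and says that at most $j$ states are unpoisoned. Agreement on $\varepsilon_0,\dots,\varepsilon_u$ gives the first claim.

Let $Z$ consist of all pairs of positions on $G$ and $G'$ that satisfy the hypothesis. By the first claim the hypothesis is symmetric, so we only check the Zig clauses. Let $wRv$.

\fbox{Zig$_\lozenge$} Some successor $v'$ of $w'$ satisfies $(G,S,v)\equiv_u(G',S',v')$. Otherwise a finite conjunction $\chi$ of poison depth at most $u$ holds at $v$ and at no successor of $w'$, and $\lozenge\chi$ separates the given positions.

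\fbox{Zig$_\blacklozenge$} If $v\in S$, the state $v'$ just found is in $S'$ and serves again. If $v\notin S$, the same argument with $\blacklozenge\chi$ gives a successor $v'$ such that $(G,S\cup\{v\},v)\equiv_{u-1}(G',S'\cup\{v'\},v')$. This pair is in $Z$.
\end{proof}

\begin{proposition}\label{prop:upper}
On strongly connected frames with at most $n$ states, every property of positions that is invariant for p-bisimulation is defined by a formula of poison depth at most $n$.
\end{proposition}
\begin{proof}
There are finitely many such positions up to isomorphism. By Lemma \ref{lem:upper}, each one with the property is separated from each one without it by a formula of poison depth at most $n$. Take a disjunction of conjunctions of these formulas.
\end{proof}

\section{Coding Graphs as Frames}\label{sec:codes}

This section defines the frames used in the paper. They store a graph in their few \emph{missing} edges.

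\subsection{Codes}

In an irreflexive frame, write $x\arc y$ if $x\ne y$ and not $xRy$. We call such a pair an \emph{arc}, and the digraph $(W,\arc)$ the \emph{complement} of the frame. The word ``successor'' always refers to $R$.

A digraph is an \emph{incidence digraph} if no vertex has both an incoming and an outgoing arc, and all out-degrees are at most $2$. Its vertices with an incoming arc are \emph{points}, and the others are \emph{sources}. A source is \emph{idle}, a \emph{tag} or a \emph{link} according as its out-degree is $0$, $1$ or $2$. We say that a source is \emph{on} the set of its out-neighbours.

\begin{definition}[Code]\label{def:code}
Let $K\ge4$. A $K$-code is a finite irreflexive frame $G$ whose complement is an incidence digraph with at least one point, at least one idle source, and exactly $K$ tags on each point. The graph $\Gamma(G)$ has the points as its vertices, and two points are adjacent if there are at least four links on them. A code is
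\begin{itemize}
\item \emph{thick} if there are at least three sources on every set of at most two points;
\item \emph{tight} if it has exactly three idle sources and at most four links on each pair of points.
\end{itemize}
\end{definition}

An idle source is joined by $R$, in both directions, to every other state. So a code is strongly connected, and every state reaches every state in at most two steps.

For a finite graph $D$, let $C_K(D)$ be the $K$-code whose points are the vertices of $D$ and which has three idle sources, four links on each edge and three links on each non-edge. It is thick and tight, and $\Gamma(C_K(D))=D$. By adding idle sources we obtain thick $K$-codes of $D$ of every larger size.

\begin{example}\label{ex:edge}
Take two points, four tags on each, four links and three idle sources. This is a thick $4$-code, with $17$ states, of a single edge. Replacing one link by an idle source gives a thick $4$-code of two non-adjacent vertices.
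\end{example}

\subsection{Codes Look Alike to Formulas}

\begin{theorem}\label{thm:blind}
Let $G$ and $G'$ be thick codes with the same set $B$ of points and at least $n\ge4$ states each. Then $(G,\emptyset,b)\equiv_{n-4}(G',\emptyset,b)$ for every $b\in B$.
\end{theorem}
\begin{proof}
Call a pair of positions $(G,S,w)$, $(G',S',w')$
\begin{itemize}
\item \emph{aligned} if $S$ contains at most one source and there is a bijection $f:B\cup S\cup\{w\}\to B\cup S'\cup\{w'\}$ that fixes $B$ pointwise, maps $S$ onto $S'$ and $w$ to $w'$, and maps each source to a source on the same set;
\item \emph{spent} if $S$ and $S'$ each contain at least two sources, and $w\in S$ iff $w'\in S'$.
\end{itemize}
The pair in the statement is aligned. We prove by induction on $\varphi$ that an aligned or spent pair agrees on $\varphi$ whenever $|S|,|S'|\le n-4-d$, where $d$ is the poison depth of $\varphi$. Atoms and Boolean connectives are immediate. A $\blacklozenge$-step lowers $d$ by one and adds at most one state to each poisoned set. So it suffices to answer each step in such a way that the new pair is aligned or spent. By symmetry, consider a step from $w$ to $v$ in $G$.

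\fbox{Aligned} The range of $f$ contains at most two sources. If $v$ is not in the domain of $f$, then $v$ is a source, and thickness lets us extend $f$ injectively by mapping $v$ to a source on the same set. In either case put $v'=f(v)$. Since $f$ preserves equality and arcs in both directions, $w'R'v'$. After a $\lozenge$-step the pair is aligned. After a $\blacklozenge$-step it is spent if a second source has been poisoned, and aligned otherwise.

\fbox{Spent} A source is a successor of every other state, so $w'$ has a poisoned successor. At most three states, including $w'$ itself, fail to be successors of $w'$, and at least four states are unpoisoned. So $w'$ also has an unpoisoned successor. Answer a $\lozenge$-step by a successor that is poisoned iff $v$ is, and a $\blacklozenge$-step by any successor. The pair remains spent.
\end{proof}

\begin{remark}[Stronger languages]\label{rem:stronger}
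The proof also covers infinite conjunctions, the universal modality, and the memory operator of \cite{areces} that poisons the current state, provided the latter counts towards poison depth. A jump to an arbitrary state is answered as a $\lozenge$-step is. Poisoning both current states leaves a pair aligned or spent.
\end{remark}

\section{What Poison Bisimulation Preserves}\label{sec:preserve}

Unlike a formula, a p-bisimulation has to survive until every state is poisoned. We exploit this by treating poisoned states as deleted and comparing what is left.

\subsection{Matched Sets}

Let $G,G'$ be finite and strongly connected. Sets $U\subseteq W$ and $U'\subseteq W'$ are \emph{matched}, written $U\approx U'$, if $(G,W\setminus U,w)\bis(G',W'\setminus U',w')$ for some $w,w'$.

\begin{lemma}\label{lem:matched}
Let $U\approx U'$, and put $S=W\setminus U$ and $S'=W'\setminus U'$.
\begin{enumerate}
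\item $|U|=|U'|$.
\item For every $v\in U$ there is $v'\in U'$ with $(G,S\cup\{v\},v)\bis(G',S'\cup\{v'\},v')$. Hence every subset of $U$ is matched with a subset of $U'$. The same holds with the sides exchanged.
\item If $U=W$, $U'=W'$ and $G$ is irreflexive, then $G'$ is irreflexive.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 follows from Lemma \ref{lem:upper}. For item 2, walk to a predecessor of $v$ using Zig$_\lozenge$ and then apply Zig$_\blacklozenge$. Item 1, applied to the new pair, shows that the answer $v'$ lies in $U'$. Iterating gives the claim on subsets. For item 3, every $v'\in W'$ has a partner $v$ with $(G,\{v\},v)\bis(G',\{v'\},v')$. In these positions $\lozenge\p$ says that the current state has a loop.
\end{proof}

For the rest of this subsection both frames are irreflexive, and a set of states is regarded as an induced subdigraph of the complement. A property or parameter of digraphs is \emph{stable} if any two matched sets agree on it. By Lemma \ref{lem:matched}, order is stable and we have the following rule.
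\begin{quote}
$(\ast)$ If a property is stable, then so are the existence of an induced subdigraph with that property and the largest order of such a subdigraph.
\end{quote}
The \emph{cover number} $\tau(X)$ is the least number of vertices that meet all arcs of $X$. A \emph{star forest} is an incidence digraph without links. It consists of isolated vertices and $\tau(X)$ \emph{stars}, each made of a point and its tags.

\begin{lemma}\label{lem:stable}
The cover number, being an incidence digraph, and being a star forest are stable. Matched star forests are isomorphic.
\end{lemma}
\begin{proof}
\fbox{Out-degrees} A state of $U$ has an arc to every other state of $U$ iff it satisfies $\theta=\neg\p\wedge\square\p$ when $W\setminus U$ is poisoned. Using $\some$, we see that it is stable whether some vertex has this property, and whether all do. Applying $(\ast)$ to subsets of order $j+1$ shows that having a vertex of out-degree at least $j$ is stable. Applying it to subsets of order $2$ shows that having a $2$-cycle is stable. In particular, having no arcs is stable. So is $\tau$, which is the order minus the largest order of a subset without arcs.

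\fbox{Pairs of arcs} Let $U=\{v,t,h\}$ be a three-element set without $2$-cycles in which $t\arc h$, and let $U\approx U'$. Poison $v$, and take $v'$ from Lemma \ref{lem:matched}. Now $t$ satisfies $\theta$ and $h$ satisfies $\eta=\neg\p\wedge\lozenge\neg\p$. These formulas exclude each other. Hence $U'\setminus\{v'\}$ consists of a state $t'$ satisfying $\theta$ and a state $h'$ satisfying $\eta$, and $t'\arc h'$. Evaluating $\lozenge\theta$ and $\lozenge\eta$ at $v$ and $v'$ gives
\[
v\arc t\iff v'\arc t',\qquad\qquad v\arc h\iff v'\arc h'.
\]
Thus, among digraphs without $2$-cycles, having a directed path of length two is stable, and so is having a vertex of in-degree at least two. Together with the previous step, this shows that being an incidence digraph and being a star forest are stable.

\fbox{Star forests} A star forest $X$ has an isolated vertex iff it has an induced subdigraph with cover number $\tau(X)$, order $2\tau(X)+1$ and in-degrees at most one. Indeed, such a subdigraph contains every point with exactly one of its tags, and its remaining vertex must be isolated in $X$. So having no isolated vertex is stable among star forests. For $j\le\tau(X)$, the largest order of an induced subdigraph with cover number $j$ and no isolated vertex is the total order of the $j$ largest stars. These numbers are stable by $(\ast)$. Together with $|X|$ they determine $X$ up to isomorphism.
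\end{proof}

The \emph{core} of an incidence digraph is the star forest obtained by deleting its links.

\begin{lemma}\label{lem:core}
Let $U\approx U'$, where $U$ is an incidence digraph with $m$ points and at least two tags on each. Then $U'$ is an incidence digraph with $m$ points, and the two cores are isomorphic. In both digraphs, the core is the unique largest induced star forest with cover number $m$.
\end{lemma}
\begin{proof}
The points of $U$ meet all its arcs, and its core has $m$ disjoint stars, so $\tau(U)=m$. By Lemma \ref{lem:stable}, $U'$ is an incidence digraph with $\tau(U')=m$, and the core of $U$ is matched with an isomorphic copy $C'\subseteq U'$.

A set of $m$ vertices meeting all arcs of $U'$ contains exactly one vertex from each star of $C'$. That vertex is the point of the star, since the star has at least two tags. These $m$ vertices have incoming arcs, hence no outgoing ones. So every arc of $U'$ ends in one of them, and they are exactly the points of $U'$.

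In either digraph, an induced star forest with cover number $m$ contains all $m$ points. It therefore contains no link and lies within the core. This proves the last claim, and shows that $C'$ lies within the core of $U'$. By $(\ast)$ the two cores have the same order, so $C'$ is the core of $U'$.
\end{proof}

\subsection{Recovering the Graph}

The tags now serve as memory. We give a point a name by deleting a prescribed number of its tags, and Lemma \ref{lem:core} forces the other side to do the same.

\begin{theorem}\label{thm:transfer}
Let $q\ge2$ and $K=q+2$. Let $G$ be a $K$-code and $G'$ a finite strongly connected frame, with $(G,\emptyset,w)\bis(G',\emptyset,w')$ for some $w,w'$. Then:
\begin{enumerate}
\item $G'$ is a $K$-code, and it is tight if $G$ is;
\item $\Gamma(G)$ and $\Gamma(G')$ satisfy the same sentences of quantifier rank at most $q$;
\item if $G$ has at most $q$ points, then $\Gamma(G)$ and $\Gamma(G')$ are isomorphic.
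\end{enumerate}
\end{theorem}
\begin{proof}
We have $W\approx W'$. By Lemmas \ref{lem:matched} and \ref{lem:core}, $G'$ is a $K$-code with the same number $m$ of points and the same number $z$ of idle sources as $G$. As $|W|=|W'|$, it also has the same number of links.

We give Duplicator a strategy for the $q$-round Ehrenfeucht--Fra\"iss\'e game on the two sets of points. We may assume that Spoiler never repeats a point. After $i$ rounds, distinct points $a_1,\dots,a_i$ of $G$ and $a'_1,\dots,a'_i$ of $G'$ have been chosen. Duplicator maintains matched sets $U_i\approx U'_i$, obtained from $W$ and $W'$ by deleting tags only, in which $a_j$ and $a'_j$ have exactly $j+1$ tags and all other points have $K$. Initially $U_0=W$ and $U'_0=W'$.

\fbox{Answering a move} Let $i<q$ and suppose, by symmetry, that Spoiler picks $a_{i+1}$ in $G$. Obtain $U_{i+1}$ from $U_i$ by deleting all but $i+2$ tags of $a_{i+1}$; note that $2\le i+2<K$. Choose $U'_{i+1}\subseteq U'_i$ matched with $U_{i+1}$.

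By Lemma \ref{lem:core}, $U'_{i+1}$ has $m$ points. So it contains all points of $G'$, and its sources have the same out-degrees as in $G'$. The cores of $U_{i+1}$ and $U'_{i+1}$ are isomorphic and the two sets have equal size. Hence no idle source and no link has been deleted from $U'_i$. Moreover, the numbers of tags on the points of $U'_{i+1}$ are $2,3,\dots,i+2$, once each, and otherwise $K$. No point has gained a tag. So $a'_1$ still has $2$ tags, therefore $a'_2$ still has $3$, and so on up to $a'_i$. The point with $i+2$ tags is thus a new one, and Duplicator picks it as $a'_{i+1}$.

\fbox{Comparing links} Let $c$ be the common order of the cores of $U_i$ and $U'_i$. Let $j,l\le i$ be distinct and let $r\ge1$. We claim that there are at least $r$ links on $\{a_j,a_l\}$ iff $U_i$ has an induced subdigraph $X$ of order $c+r$ such that:
\begin{itemize}
\item[(a)] $X$ contains an induced star forest of order $c$ and cover number $m$;
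\item[(b)] for each $s\in\{j,l\}$, $X$ contains an induced star forest of order $c+r-1$ with exactly $z+s+1$ isolated vertices.
\end{itemize}
By Lemma \ref{lem:core}, (a) says that $X$ consists of the core and $r$ links. Consider deleting one vertex $v$ from such an $X$. If $v$ is a source, a star forest results only when $r=1$ and $v$ is the link, and then there are just $z$ isolated vertices. If $v$ is a point, a star forest results iff all $r$ links have an arc to $v$. Its isolated vertices are then the idle sources and the tags of $v$. Since $a_s$ is the only point with $s+1$ tags, (b) says that all $r$ links are on $\{a_j,a_l\}$. This proves the claim.

The same equivalence holds for $a'_j,a'_l$ in $U'_i$, and the existence of $X$ is stable by Lemma \ref{lem:stable} and $(\ast)$. So there are equally many links on $\{a_j,a_l\}$ and on $\{a'_j,a'_l\}$.

Duplicator therefore wins the $q$-round game on $\Gamma(G)$ and $\Gamma(G')$, which gives item 2. Letting Spoiler pick any two points of $G'$ shows that tightness is preserved. Letting him pick all points of $G$ gives item 3.
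\end{proof}

\section{Limits of the Characterization}\label{sec:failure}

We now turn the gap between Theorems \ref{thm:blind} and \ref{thm:transfer} into first-order formulas. These must be invariant on all finite models, whether or not they are codes.

\subsection{Finite Models}

\begin{theorem}\label{thm:main}
Let $\psi$ be a first-order sentence about graphs of quantifier rank at most $q$, where $q\ge2$, and let $K=q+2$. One can compute a bounded \FOL{} formula $\psi^*(x)$ with the following properties.
\begin{enumerate}
\item If $G$ is a $K$-code, then $(G,\emptyset,w)\models\psi^*$ iff $\Gamma(G)\models\psi$.
\item $\psi^*$ is invariant for p-bisimulation on finite models.
\item Suppose that $\psi$ separates two finite graphs of the same order. Then, for all sufficiently large $n$, every \PML{} formula that agrees with $\psi^*$ on all unpoisoned, irreflexive, strongly connected models with $n$ states has poison depth at least $n-3$.
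\end{enumerate}
Under the assumption of item 3, $\psi^*$ is equivalent to no \PML{} formula on finite models.
\end{theorem}
\begin{proof}
Let $N(y)$ be the set of states reachable from $y$ in at most two steps. Apart from finiteness, the conditions defining a $K$-code are first-order, and so are the vertex set and the edge relation of $\Gamma(G)$. Hence there is a formula $\alpha(y)$ saying that $N(y)$ is closed under $R$, contains no poisoned state, and induces a frame that satisfies these conditions and whose graph satisfies $\psi$. A quantifier over $N(y)$ can be written with bounded quantifiers, by treating paths of length $0$, $1$ and $2$ separately. So $\alpha$ can be taken bounded. Put
\[
\psi^*(x)=\forall y\,(xRy\to\alpha(y)).
\]
In a finite model, $\alpha(y)$ says exactly that $y$ generates an unpoisoned $K$-code of a graph satisfying $\psi$. Item 1 follows.

\fbox{Invariance} Let $(H,S,w)\bis(H',S',w')$ with $H,H'$ finite, and let $\psi^*$ hold at $w$. Let $v'$ be a successor of $w'$, and $G'$ the subframe it generates. We must show that $\alpha$ holds at $v'$.

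By Zag$_\lozenge$, some successor $v$ of $w$ has $(H,S,v)\bis(H',S',v')$. It generates an unpoisoned $K$-code $G$ with $\Gamma(G)\models\psi$. So $G'$ has no poisoned state either, and restricting to generated submodels gives $(G,\emptyset,v)\bis(G',\emptyset,v')$.

By Zag$_\blacklozenge$, some successor $u$ of $w$ has $(H,S\cup\{u\},u)\bis(H',S'\cup\{v'\},v')$. Since $u$ generates a code, every state reachable from $u$ has a non-empty path to a poisoned state. By the clauses for $\lozenge$, so does every state of $G'$, where the only poisoned state is now $v'$. Hence $G'$ is strongly connected. By Theorem \ref{thm:transfer}, $G'$ is a $K$-code and $\Gamma(G')\models\psi$, as required.

\fbox{Lower bound} Let $D\models\psi$ and $D'\not\models\psi$ be finite graphs on the same vertex set, and let $b$ be a vertex. For large $n$, add idle sources to $C_K(D)$ and $C_K(D')$ until each has $n$ states. By item 1, $\psi^*$ separates the resulting codes at $b$. By Theorem \ref{thm:blind}, no formula of poison depth at most $n-4$ does.
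\end{proof}

By Proposition \ref{prop:upper}, no invariant property can force poison depth greater than $n$ on these frames. By Example \ref{ex:edge}, the sentence ``there is an edge'' already forces depth $n-3$ for every $n\ge17$.

\begin{remark}[Memory logic]
By Remark \ref{rem:stronger}, item 3 also holds for the basic memory logic of \cite{areces}, even with the universal modality. Every bisimulation for that logic is a p-bisimulation, so $\psi^*$ is invariant for it on finite models. The analogous characterization of basic memory logic therefore fails in the finite as well.
\end{remark}

\subsection{Undirected Graphs}

Codes are not symmetric. On symmetric frames a much simpler example, with a weaker bound, is available. In a graph, $\blacklozenge\lozenge\lozenge\lozenge\p$ says that some neighbour lies on a triangle (compare \cite[Fact~2]{gr}). So the existence of a triangle is definable on graphs of diameter at most two. The next clique is not.

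\begin{proposition}\label{prop:clique}
On finite connected graphs with at least two vertices and no poisoned state, containing a $4$-clique is invariant for p-bisimulation. Any \PML{} formula that defines it on those of diameter at most two and order at most $4t$ has poison depth at least $2t$.
\end{proposition}
\begin{proof}
A $4$-clique is a set of four states without arcs, so invariance follows from Lemma \ref{lem:stable} and $(\ast)$.

Let $G$ and $G'$ be the complete $3$-partite and $4$-partite graphs with parts of size $t$. We argue as in Theorem \ref{thm:blind}, with at most $2t-1$ poisoned states on each side. Before the first poisoning, any answer will do. Afterwards, call a pair \emph{aligned} if $S,S'$ are non-empty subsets of single parts $P,P'$, $|S|=|S'|$, and $w,w'$ are of the same kind. The three kinds are: poisoned, unpoisoned in the distinguished part, and outside that part. Call a pair \emph{spent} if $S$ and $S'$ each meet at least two parts, and $w\in S$ iff $w'\in S'$. The first poisoning produces an aligned pair.

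In an aligned pair the same kinds occur on both sides. A state in the distinguished part has successors of the third kind only. A state outside it has successors of every kind that occurs, because there are at least three parts. So each step can be answered by a step to the same kind. Poisoning a state of the third kind makes the pair spent, and all other steps keep it aligned.

In a spent pair, more than $t$ states are unpoisoned on each side, so they too meet at least two parts. Every state then has both a poisoned and an unpoisoned successor, and the pair can be kept spent. Hence $(G,\emptyset,w)\equiv_{2t-1}(G',\emptyset,w')$ for all $w,w'$, although only $G'$ contains a $4$-clique.
\end{proof}

\subsection{Arbitrary Models}

Over arbitrary models every invariant formula does have a \PML{} equivalent. Codes show that this equivalent can be extremely deep.

\begin{theorem}\label{thm:noncomp}
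There is no computable function $g$ such that every bounded \FOL{} formula of length $\ell$ that is invariant for p-bisimulation on all models is equivalent to a \PML{} formula of poison depth at most $g(\ell)$.
\end{theorem}
\begin{proof}
For $\psi$, $q$ and $K$ as in Theorem \ref{thm:main}, define $\psi^\circ$ like $\psi^*$, but let $\alpha$ also require tightness. Assume that $\psi$ holds in no infinite graph.

\fbox{Invariance} In any model, $\alpha(y)$ now implies that $N(y)$ is finite, because there are finitely many points and finitely many sources on each set of points. Repeat the invariance argument of Theorem \ref{thm:main} for arbitrary $H,H'$. It gives a finite tight code $G$ and a strongly connected frame $G'$ with $(G,\emptyset,v)\bis(G',\emptyset,v')$. Poison the states of $G$ one by one. After the finitely many answers in $G'$, no unpoisoned state is reachable there, so $G'$ is finite. Theorem \ref{thm:transfer} now applies, and $\psi^\circ$ is invariant on all models.

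\fbox{Depth} Let $D\models\psi$ have order $m\ge q$. The edgeless graph $D'$ on the same vertices agrees with the infinite edgeless graph up to quantifier rank $q$, so $D'\not\models\psi$. The codes $C_K(D)$ and $C_K(D')$ are tight and thick, and have at least $m+4$ states. By Theorem \ref{thm:blind}, every equivalent of $\psi^\circ$ has poison depth greater than $m$. So if $g$ exists, all models of $\psi$ have order at most $\max(q,g(|\psi^\circ|))$.

\fbox{Reduction} From a Turing machine $T$ one can compute a sentence $\psi_T$ about graphs such that $\psi_T$ has a finite model iff $T$ halts on empty input, and has no infinite model if $T$ halts. This is the usual construction for Trakhtenbrot's theorem \cite{ef}. One describes the run of $T$ along a discrete linear order, requires that it halt at the last element and no earlier, and codes the resulting structures as graphs by a bi-interpretation \cite[Sec.~5.5]{hodges}. Searching for a model of $\psi_T$ up to the order computed above would decide the halting problem.
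\end{proof}

\section{Discussion \& Conclusions}\label{sec:concl}

We close with two consequences of the last item of Theorem \ref{thm:transfer}, and with some questions that our method leaves open.

\subsection{P-bisimilarity and Graph Isomorphism}

\begin{corollary}\label{cor:gi}
Graph isomorphism reduces in polynomial time to p-bisimilarity of finite, unpoisoned, irreflexive, strongly connected pointed frames.
\end{corollary}
\begin{proof}
Given graphs $D,D'$ of the same order $m\ge2$, take $C_{m+2}(D)$ and $C_{m+2}(D')$, each pointed at an idle source. If the graphs are isomorphic, so are these pointed frames. If the pointed frames are p-bisimilar, the graphs are isomorphic by Theorem \ref{thm:transfer}.
\end{proof}

\begin{remark}[Codes as argumentation frameworks]
Read $wRv$ as ``$v$ attacks $w$'', as in \cite{gr}. An idle source attacks every other argument and not itself, so it forms an admissible set. All codes therefore contain credulously admissible arguments, although p-bisimilarity among them is at least as hard as graph isomorphism. On finite frameworks, p-bisimulation is much finer than the preservation of credulous admissibility requires.
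\end{remark}

\subsection{\PML{} and Finite-Variable Logics}

Grossi and Rey ask whether a fixed number of first-order variables suffices for \PML. The formulas $\varepsilon_j$ of Lemma \ref{lem:upper} already rule this out, since they count the states of a clique. The answer stays negative when counting comes for free. Let $C^k_{\infty\omega}$ be infinitary logic with $k$ variables and counting quantifiers.

\begin{corollary}
For every $k\ge1$, some \PML{} formula is equivalent on finite models to no formula of $C^k_{\infty\omega}$.
\end{corollary}
\begin{proof}
By \cite{cfi} there are non-isomorphic finite graphs $D,D'$ of the same order $m$ that satisfy the same sentences of $C^{2k}_{\infty\omega}$. A state of $C_{m+2}(D)$ is given by a set of at most two vertices and one of finitely many labels. Equality and $R$ are quantifier-free in these data. Replace each variable by two variables and a case distinction on labels. Counting states then amounts to counting vertices and pairs of vertices, which nested counting quantifiers do with the same two variables. So $C_{m+2}(D)$ and $C_{m+2}(D')$ satisfy the same sentences of $C^k_{\infty\omega}$.

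By Theorem \ref{thm:transfer}, no unpoisoned position on the first code is p-bisimilar to one on the second. By Lemma \ref{lem:upper}, some \PML{} formula thus holds at a state of the first code and at no state of the second. If it had an equivalent $\chi(x)$ in $C^k_{\infty\omega}$, then $\exists x\,\chi(x)$ would separate the two codes.
\end{proof}

\subsection{Conclusions}

The characterization of \PML{} can neither be restricted to finite models nor be given a computable bound on poison depth. The reason is that a p-bisimulation can exhaust a finite frame, whereas a formula poisons only a fixed number of states.

Our lower bounds concern a single poison atom and bounded poison depth. They do not address several poison atoms on one relation, or a fixpoint extension that can poison without bound. Does such an extension express every first-order property that is invariant on finite models? It also remains open how fine p-bisimilarity is on finite connected graphs. By Lemma \ref{lem:matched}, matched sets have matched vertex-deleted subgraphs, which ties this question to Harary's set reconstruction conjecture \cite{harary}.

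\end{document}
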